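# Limits of stagewise word selection in semiparametric regression with multiplicative adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsuno and Naito (2026) adjust a parametric regression function (a guide) by a convex combination of functions (words) selected one at a time from a dictionary. Their risk bound refers to the best adjustment of the fitted guide. We ask whether a stagewise method can compete with the best guide and adjustment chosen together.

We consider all procedures that reach a dictionary of $N$ words through $I$ selections of $J$ words each, with arbitrary selection criteria. Suppose that the adjustment is multiplicative, guides and words are bounded and nonrandom, the response is subexponential, and the Bregman loss is smooth with positive curvature. For the worst family of $G$ guides and sample size $n$, the minimax excess risk has order
$$\min\Big\{1,\ \frac{\ln G}{n}+\sqrt{\frac{\ln N}{n}}+\sqrt{\frac{\ln G}{nJ}}+\frac1{IJ}\Big\},$$
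provided that $I$ and $N$ exceed constants and $nIJ\le N^{1-\epsilon}$. The third term is caused by stagewise selection and, throughout this range, does not decrease with $I$.

For linear guides with $p$ parameters, selecting one word at a time costs $\sqrt{p/n}$ in the worst case under multiplicative adjustment. Under additive adjustment the corresponding cost is at most of order $p\ln(2n)/n$.

## 1 Introduction

A parametric regression model is easy to interpret, but it is seldom correct. A long-standing remedy is to treat the model as a guide and correct it nonparametrically, either by adding a function or by multiplying by one; see Hjort and Glad (1995) and Fan, Wu and Feng (2009).

Matsuno and Naito (2026) construct the correction by stagewise empirical risk minimization, in the tradition of Jones (1992) and Barron (1993). After fitting the guide, they select $I$ words from a dictionary and form a convex combination. Apart from a numerical tolerance, their Theorem 4.1 bounds the risk by an approximation error, a term of order $n^{-1/2}$ and a term of order $1/I$.

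That approximation error is computed with the fitted guide held fixed. It can therefore be large even when the target is exactly an adjusted guide. In their simulations, multiplicative adjustment loses to additive adjustment even for a target defined as a linear function times a nonlinear one. It is natural to seek a bound that refers to the best guide, perhaps by refitting the guide at every stage or by selecting several words together. This paper determines how much such changes can achieve in the worst case.

A simple example shows the obstruction. Let the target be the average of $k$ random sign functions $C_1,\dots,C_k$, and let the correct guide $m$ be one of $G$ orthogonal sign functions. Put the products $mC_1,\dots,mC_k$ in the dictionary, together with many unrelated sign functions. Multiplying the average of these products by $m$ gives the target.

The guide thus encrypts the useful words, in the manner of a one-time pad. Any $J$ of them carry information of order $nJ/k^2$ about the responses, whereas recognizing the guide takes information of order $\ln G$. For $k^2\gg nJ/\ln G$, they look like unrelated words to every selection criterion. Missing them costs a risk of order $1/k$. We prove this lower bound and give an estimator that attains it.

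We now describe the closest earlier work.

- **Aggregation rates.** The rates $\ln G/n$ for competing with $G$ functions and $\sqrt{\ln N/n}$ for competing with the convex hull of a large dictionary are classical (Tsybakov, 2003).
- **Greedy aggregation.** Our estimator applies the greedy $Q$-aggregation of Dai and Zhang (2011) and Dai, Rigollet and Zhang (2012) to blocks of words. Its analysis adapts their argument and the random-design argument of Lecué and Rigollet (2014). The blocks are controlled by Maurey's sampling method; see Barron (1993).
- **Oracle lower bounds.** Lower bounds on optimization error are known for methods using linear minimization (Jaggi, 2013; Pokutta, 2026). Lower bounds for learning with an optimization oracle are known in online learning (Hazan and Koren, 2016; Attias, Hanneke and Ramaswami, 2025, 2026) and in multiclass classification (Daskalakis and Golowich, 2024).
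- **Bilinear models.** Oymak et al. (2015) establish limits of convex relaxation for matrices that are both sparse and of low rank. Ding et al. (2024) study the tradeoff between subset size and signal strength in sparse principal component analysis.

Our main contribution is the term $\sqrt{\ln G/(nJ)}$ and its counterparts for linear guides. We know of no earlier bound of this kind. It is a statistical loss that holds for every selection criterion, with unlimited computation between selections, and it uses no complexity assumption.

Section 2 defines the risk and the admissible procedures, and Section 3 constructs the estimator. Section 4 gives matching upper and lower bounds. Section 5 treats linear guides, and Section 6 contains concluding remarks. The proofs are in the Appendix.

## 2 Risk functions and selection procedures

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be independent copies of $(Y,X)$, and let $\mu(x)=\mathbb E[Y\mid X=x]$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product under the law of $X$, and $\|\cdot\|_n$ for the empirical norm.

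Let $U$ be strictly convex, with derivative $u$ and convex conjugate $U^*$, so that $(U^*)'=u^{-1}$. The Bregman divergence is
$$d_U(y,y')=U(y)-U(y')-u(y')(y-y'),\qquad D_U(\mu,\bar\mu)=\mathbb E_X\, d_U(\mu(X),\bar\mu(X)).$$
For a function $f$ on the link scale, put
$$L(f)=\mathbb E[U^*(f(X))-Yf(X)],\qquad \widehat L(f)=\frac1n\sum_{i=1}^n\{U^*(f(X_i))-Y_if(X_i)\}.$$
The difference $D_U(\mu,u^{-1}(f))-L(f)$ does not depend on $f$. The choices $U^*(s)=s^2/2$, $\ln(1+e^s)$ and $e^s$ give the losses of normal, Bernoulli and Poisson regression.

Let $\mathcal M$ be a family of guides and $\mathcal D$ a dictionary. Define
$$T(m,\xi)=m+m^\gamma\xi,$$
where $\gamma=0$ gives additive adjustment and $\gamma=1$ gives multiplicative adjustment. We assess an estimator $\widehat\mu$ by its excess divergence risk
$$\mathbb E\,D_U(\mu,\widehat\mu)-\inf_{m\in\mathcal M,\ \xi\in\mathrm{co}(\mathcal D)}D_U\big(\mu,u^{-1}(T(m,\xi))\big).\tag{2.1}$$

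**Definition 2.1.** An *$(I,J)$-procedure* is given the sample, the family $\mathcal M$, a bound $N$ on $|\mathcal D|$ and an independent random seed. It accesses $\mathcal D$ only through $I$ successive selections.

In each selection, it specifies an arbitrary real-valued criterion on $J$-tuples of functions, using everything it has seen so far. It receives a tuple in $\mathcal D^J$ that minimizes this criterion. Ties are broken by a fixed total order on tuples of functions. The received words are revealed in full. The final output may be any function with values in the range of $u^{-1}$.

The algorithm of Matsuno and Naito, run with exact minimization, is an $(I,1)$-procedure. So are variants that refit the guide for every candidate word, use line search, refit all weights, delete words or restart, provided that they make $I$ selections in total.

## 3 Proposed blockwise estimator

Fix a block size $J$ and a penalty parameter $\nu\ge0$. Put $\pi_t=2/(t+1)$ and $\widehat f_0=0$.

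**⟨Step 1⟩** Define the candidates
$$\mathcal A=\Big\{T\Big(m,\frac{B_1+\dots+B_J}{J}\Big)\ \Big|\ m\in\mathcal M,\ B_1,\dots,B_J\in\mathcal D\Big\}.$$

**⟨Step 2⟩** For $t=1,\dots,I$, choose $f_t\in\mathcal A$ to minimize
$$\widehat L\big((1-\pi_t)\widehat f_{t-1}+\pi_tf\big)+\nu\pi_t(1-\pi_t)\|f-\widehat f_{t-1}\|_n^2,\tag{3.1}$$
and set $\widehat f_t=(1-\pi_t)\widehat f_{t-1}+\pi_tf_t$.

**⟨Step 3⟩** Return $\widehat\mu=u^{-1}(\widehat f_I)$.

This is an $(I,J)$-procedure: the criterion of a tuple is the minimum of (3.1) over the guide. Different stages may use different guides, so the output is a convex combination of adjusted guides.

## 4 Theoretical results

We make the following assumptions.

**(A1)** The function $U^*$ is three times continuously differentiable on $\mathbb R$, with $(U^*)''>0$. The function $\mu$ takes values in the range of $u^{-1}$, and $U(\mu(X))$ is integrable.

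**(A2)** $\mathbb E[e^{|Y|/K}\mid X]\le2$ for a fixed $K\ge2|u^{-1}(0)|+1$.

**(A3)** Guides and words are nonrandom and bounded in absolute value by $2$, and $|\mathcal D|\le N$, where $N\ge2$.

The lower bounds also require that the procedure cannot list the dictionary.

**(A4)** $nIJ\le N^{1-\epsilon}$ and $N^{\epsilon/2}\ge400$ for a fixed $\epsilon\in(0,1)$.

Let $\mathcal R^\gamma_{I,J}(\mathcal M)$ be the infimum, over $(I,J)$-procedures, of the supremum of (2.1) over distributions and dictionaries satisfying (A1)–(A3). The letters $c$ and $C$ denote positive constants depending only on $U$, $K$ and $\epsilon$.

All candidates are bounded by $6$. Fix $\alpha,\alpha'>0$ such that $2\alpha\le(U^*)''\le2\alpha'$ on $[-6,6]$, and put $I_0=16\alpha'/\alpha$. For a finitely supported probability vector $\Lambda$ on $\mathcal A$, write
$$f_\Lambda=\sum_f\Lambda_ff,\qquad V(\Lambda)=\sum_f\Lambda_f\|f-f_\Lambda\|^2.$$

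The main theorems rest on two lemmas. The first gives the upper bounds.

**Lemma 4.1.** Assume (A1)–(A3), $|\mathcal M|\le G$ and $I\ge I_0$. Put $h=\ln G+J\ln N$ and
$$\nu=\min\Big\{\frac\alpha2,\ \max\Big\{\frac{8\alpha'}I,\sqrt{\frac{Jh}n}\Big\}\Big\}.$$
Then, for every nonrandom $\Lambda$,
$$\mathbb E\,L(\widehat f_I)\le L(f_\Lambda)+\frac32\nu V(\Lambda)+\frac{Ch}{\nu n}.$$

The second gives lower bounds in terms of the overlaps between guides. Call a finite set $\mathcal M_0$ a *sign family* if its members map $[0,1)$ to $\{-1,1\}$ and are constant on the cells of a common partition into equal intervals. Define
$$\Gamma(t)=\frac1{|\mathcal M_0|^2}\sum_{m,m'\in\mathcal M_0}\exp\Big(t\int_0^1m(x)m'(x)\,dx\Big).$$

**Lemma 4.2.** Assume (A1)–(A4), and let $\mathcal M$ contain a sign family $\mathcal M_0$. Let $k\in\mathbb N$ and $0<\rho\le1$ satisfy one of the following conditions:

(i) $k=2IJ$;

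(ii) $k^2\le4n$, and $\Gamma(n\rho s/k^2)\le2N^{\epsilon s/2}$ for $s=1,\dots,\min\{J,k\}$.

Then $\mathcal R^1_{I,J}(\mathcal M)\ge c\rho/k$.

Now define
$$r=\min\Big\{1,\ \frac{\ln G}{n}+\sqrt{\frac{\ln N}{n}}+\sqrt{\frac{\ln G}{nJ}}+\frac1{IJ}\Big\}.\tag{4.1}$$

**Theorem 4.1.** Assume (A1)–(A3) and $I\ge I_0$. Every family of at most $G$ guides satisfies $\mathcal R^\gamma_{I,J}(\mathcal M)\le Cr$ for $\gamma=0,1$. The bound is attained by the estimator of Section 3, with block size $\min\{J,\lceil\sqrt{n/\ln N}\rceil\}$ and the corresponding $\nu$ from Lemma 4.1.

**Theorem 4.2.** Assume (A1)–(A4), and let $\mathcal M$ consist of $G$ distinct Walsh functions on $[0,1)$. Then $\mathcal R^1_{I,J}(\mathcal M)\ge cr$.

We examine the terms of (4.1). The first two are the usual costs of an unknown guide and an unknown convex combination. They bound the excess risk of an estimator that can read the whole dictionary, as Theorem 4.1 shows when $J$ is large. The last term is the cost of seeing only $IJ$ words.

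The third term is the cost of judging words in small groups. For example, let $\ln G\asymp\sqrt n$, $N=n^4$, $I=\lceil\sqrt n\rceil$ and $J\le\sqrt n$. Then
$$r\asymp n^{-1/4}J^{-1/2}+\sqrt{\ln n/n}.$$
Every procedure that selects one word at a time has worst-case excess risk at least of order $n^{-1/4}$, although $\sqrt{\ln n/n}$ is statistically attainable. In general, the third term is absorbed by the first two exactly when
$$J\gtrsim\min\{\ln G/\ln N,\ n/\ln G\}.$$

Some restriction like (A4) is necessary. If $IJ\ge N$, a procedure can list the dictionary by always asking for as many new words as possible.

**Remark.** In all our lower bounds, $X$ is uniform on $[0,1)$ and $Y$ takes two values. For the Bernoulli loss these values are $0$ and $1$. For the squared and Bernoulli losses, the target is exactly $u^{-1}(T(m,\xi))$, so the bounds apply to the divergence risk itself.

**Remark.** Theorem 4.1 extends to an infinite guide family by taking $G$ to be the size of a $1/n$-net in the supremum norm. Passing to the net changes the risk by at most $C/n$.

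## 5 Linear guides

The Walsh family is nonlinear in its parameter. We next show that the obstruction also occurs for linear models, where it separates the two types of adjustment.

Call $\mathcal M$ *linear with $p$ parameters* if it is the unit ball, in the supremum norm, of a $p$-dimensional space of bounded functions. Let $\mathcal S_p$ be the linear family of step functions on $p$ equal subintervals of $[0,1)$, which is the model of a one-way layout.

**Theorem 5.1.** Assume (A1)–(A3) and $I\ge I_0$, and let $\mathcal M$ be linear with $p$ parameters. Then
$$\mathcal R^0_{I,1}(\mathcal M)\le C\Big\{\frac{p\ln(2n)}n+\sqrt{\frac{\ln N}n}+\frac1I\Big\},\tag{5.1}$$
$$\mathcal R^1_{I,1}(\mathcal M)\le C\min\Big\{1,\ \sqrt{\frac{p+\ln N}n}+\frac1I\Big\},\tag{5.2}$$
$$\mathcal R^1_{I,J}(\mathcal M)\le C\Big\{\frac{p\ln(2n)}n+\sqrt{\frac{\ln N}n}\Big\}\qquad\text{if }J\ge\sqrt n.\tag{5.3}$$

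**Theorem 5.2.** Assume (A1)–(A4). For $J=1$,
$$\mathcal R^1_{I,1}(\mathcal S_p)\ge c\min\Big\{1,\ \sqrt{\frac{p+\ln N}n}+\frac1I\Big\}.\tag{5.4}$$
For general $J$,
$$\mathcal R^1_{I,J}(\mathcal S_p)\ge c\min\Big\{1,\ \frac1{\sqrt n}\Big(\frac{p\ln N}J\Big)^{1/4}+\sqrt{\frac{\ln N}n}+\frac1{IJ}\Big\}.\tag{5.5}$$

Thus (5.2) is sharp. The following table gives the rates for $\mathcal S_p$, up to logarithmic factors, when $p\asymp\sqrt n$, $N=n^4$ and $I=\lceil\sqrt n\rceil$.

| Adjustment | Words per selection | Minimax excess risk |
|---|---|---|
| Additive | $1$ | at most $n^{-1/2}$ |
| Multiplicative | $1$ | $n^{-1/4}$ |
| Multiplicative | any fixed $J\ge2$ | between $n^{-3/8}$ and $n^{-1/4}$ |
| Multiplicative | $\lceil\sqrt n\rceil$ | $n^{-1/2}$ |

## 6 Concluding remarks

- We determined how well stagewise selection can compete with the best multiplicatively adjusted guide.
  - Under (A1)–(A4) and $I\ge I_0$, the worst-case rate over families of $G$ guides is (4.1).
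  - The term $\sqrt{\ln G/(nJ)}$ is reduced by larger blocks, but not by further iterations within this range.
- For linear guides, one word per selection avoids the cost $\sqrt{p/n}$ under additive adjustment. It cannot avoid this cost under multiplicative adjustment.
- The lower bounds are worst-case statements over dictionaries and response distributions.
  - They use factors $1+\xi$ that change sign, and they do not concern the particular kernel dictionaries of Matsuno and Naito.
  - We do not claim them for exactly Gaussian or Poisson responses.
- Two rates are not determined here: that for linear guides with fixed $J\ge2$, and that for additive adjustment of a general nonlinear guide.

## Appendix: Proofs

### A.1 Lemmas for the upper bounds and their proofs

Define $V_n$ as $V$, with $\|\cdot\|_n$ in place of $\|\cdot\|$, and put $Q(\lambda)=\widehat L(f_\lambda)+\nu V_n(\lambda)$. Let $\lambda_t=(1-\pi_t)\lambda_{t-1}+\pi_t\delta_{f_t}$ be the weights of $\widehat f_t$. The choice of $\lambda_0$ is immaterial because $\pi_1=1$. The identity
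$$V_n((1-\pi)\lambda+\pi\delta_f)=(1-\pi)V_n(\lambda)+\pi(1-\pi)\|f-f_\lambda\|_n^2$$
shows that ⟨Step 2⟩ minimizes $Q((1-\pi_t)\lambda_{t-1}+\pi_t\delta_f)$.

**Lemma A.1.** If $0\le\nu\le\alpha/2$, then $Q(\lambda_I)\le Q(\Lambda)+4\alpha'V_n(\Lambda)/I$ for every $\Lambda$.

*Proof.* Write
$$Q(\lambda)=\{\widehat L(f_\lambda)-\nu\|f_\lambda\|_n^2\}+\nu\sum_f\lambda_f\|f\|_n^2.$$
The last term is linear in $\lambda$. Hence
$$Q(\lambda)-\tfrac\alpha2\|f_\lambda\|_n^2\ \text{ is convex},\qquad Q(\lambda)-\alpha'\|f_\lambda\|_n^2\ \text{ is concave}.\tag{A.1}$$
Bound the minimum in ⟨Step 2⟩ by the average over $f\sim\Lambda$. By (A.1),
$$\begin{aligned}Q(\lambda_t)&\le Q((1-\pi_t)\lambda_{t-1}+\pi_t\Lambda)+\alpha'\pi_t^2V_n(\Lambda)\\&\le(1-\pi_t)Q(\lambda_{t-1})+\pi_tQ(\Lambda)+\alpha'\pi_t^2V_n(\Lambda).\end{aligned}$$
Thus $e_t=Q(\lambda_t)-Q(\Lambda)$ satisfies $t(t+1)e_t\le(t-1)te_{t-1}+4\alpha'V_n(\Lambda)$. Summing over $t$ proves the lemma. ∎

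Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the sample. Put
$$W_i=|Y_i|+\max_{|s|\le6}|u^{-1}(s)|,\qquad Z(v)=\frac1n\sum_{i=1}^n\sigma_iW_iv(X_i),$$
$$\Delta(f,g)=(L-\widehat L)(f)-(L-\widehat L)(g).$$

**Lemma A.2.**

(a) For nonrandom functions $g,g_\tau$ bounded by $6$ and nonrandom numbers $b_\tau\ge0$,
$$\mathbb E\sup_\tau\{\Delta(g_\tau,g)-b_\tau\}\le\mathbb E\sup_\tau\{2Z(g_\tau-g)-b_\tau\}.$$

(b) For a nonrandom finite set $\mathcal V$ of functions bounded by $12$, and $0<\kappa\le\alpha$,
$$\mathbb E\max_{v\in\mathcal V}\{Z(v)-\kappa\|v\|^2\}\le\frac{C\ln|\mathcal V|}{\kappa n},\qquad \mathbb E\max_{v\in\mathcal V}\Big\{\frac{\|v\|^2}2-\|v\|_n^2\Big\}\le\frac{C\ln|\mathcal V|}n.$$

*Proof.* (a) Put
$$\varphi_i(s)=U^*(g(X_i)+s)-U^*(g(X_i))-Y_is.$$
Introduce an independent copy of the sample, insert the signs, and assign half of $b_\tau$ to each copy. This bounds the left side by
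$$\mathbb E\sup_\tau\Big\{\frac2n\sum_i\sigma_i\varphi_i((g_\tau-g)(X_i))-b_\tau\Big\}.$$
Each $\varphi_i$ is $W_i$-Lipschitz on the relevant interval. For a $W$-Lipschitz function $\varphi$ and arbitrary numbers $A_\tau$,
$$\begin{aligned}\sup_\tau\{A_\tau+\varphi(s_\tau)\}+\sup_\tau\{A_\tau-\varphi(s_\tau)\}&\le\sup_{\tau,\tau'}\{A_\tau+A_{\tau'}+W|s_\tau-s_{\tau'}|\}\\&=\sup_\tau\{A_\tau+Ws_\tau\}+\sup_\tau\{A_\tau-Ws_\tau\}.\end{aligned}$$
Applying this to one sign at a time replaces $\varphi_i(s)$ by $W_is$.

(b) By (A2), for $|t|\le1/(24K)$,
$$\mathbb E\,e^{t\sigma_1W_1v(X_1)}\le1+t^2\,\mathbb E[v(X_1)^2W_1^2e^{12|t|W_1}]\le e^{Ct^2\|v\|^2}.$$
Taking $t=c\kappa$ with $c$ small gives $\mathbb E\exp(tn\{Z(v)-\kappa\|v\|^2\})\le1$.

Similarly, the inequality $e^{-y}\le1-y/2$ on $[0,1]$ gives
$$\mathbb E\exp\Big(\frac n{144}\Big\{\frac{\|v\|^2}2-\|v\|_n^2\Big\}\Big)\le1.$$
Both claims follow from Jensen's inequality, after bounding the maximum of the exponentials by their sum. ∎

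### A.2 Proof of Lemma 4.1

Since $I\ge I_0$, the number $\eta=4\alpha'/I$ satisfies $\eta\le\nu/2\le\alpha/4$. Put $g=f_\Lambda$, $\widehat\lambda=\lambda_I$ and $d=\|\widehat f_I-g\|_n^2$.

For $\Lambda'=(\widehat\lambda+\Lambda)/2$, (A.1) and direct expansion give
$$Q(\Lambda')\le\frac{Q(\widehat\lambda)+Q(\Lambda)}2-\frac{\alpha d}8,\qquad V_n(\Lambda')=\frac{V_n(\widehat\lambda)+V_n(\Lambda)}2+\frac d4.$$
Lemma A.1 holds for each sample, so it applies to $\Lambda'$. It yields
$$Q(\widehat\lambda)\le Q(\Lambda)-\frac{\alpha d}4+\eta\Big\{V_n(\widehat\lambda)+V_n(\Lambda)+\frac d2\Big\}.$$
Using $V_n(\widehat\lambda)+d=\sum_f\widehat\lambda_f\|f-g\|_n^2$, we obtain
$$\widehat L(\widehat f_I)-\widehat L(g)\le\frac32\nu V_n(\Lambda)-\frac\nu4\sum_f\widehat\lambda_f\|f-g\|_n^2.$$
Consequently,
$$\begin{aligned}L(\widehat f_I)-L(g)\le{}&\frac32\nu V_n(\Lambda)+\sup_\lambda\Big\{\Delta(f_\lambda,g)-\frac\nu8\sum_f\lambda_f\|f-g\|^2\Big\}\\&+\frac\nu4\max_{f\in\mathcal A}\Big\{\frac{\|f-g\|^2}2-\|f-g\|_n^2\Big\}.\end{aligned}$$

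Take expectations and apply Lemma A.2(a) to the supremum. The resulting expression is linear in $\lambda$, so its expected supremum equals
$$2\,\mathbb E\max_{f\in\mathcal A}\Big\{Z(f-g)-\frac\nu{16}\|f-g\|^2\Big\}.$$
The lemma now follows from Lemma A.2(b), together with $\ln|\mathcal A|\le h$ and $\mathbb EV_n(\Lambda)=V(\Lambda)$. ∎

### A.3 Proof of Theorem 4.1

All candidates are bounded, so the excess risk is at most $C$. We may therefore assume $\ln N\le n$. Put $J_0=\lceil\sqrt{n/\ln N}\rceil$, and first let $J\le J_0$.

Fix $m\in\mathcal M$ and $\xi\in\mathrm{co}(\mathcal D)$. Draw $B_1,\dots,B_J$ independently according to the weights of $\xi$, and let $\Lambda$ be the law of $T(m,J^{-1}\sum_lB_l)$. Then $f_\Lambda=T(m,\xi)$ and $V(\Lambda)\le16/J$. By Lemma 4.1, the excess risk is at most
$$C\Big(\frac\nu J+\frac h{\nu n}\Big)\le C\Big(\frac1{IJ}+\sqrt{\frac h{nJ}}+\frac hn\Big).$$
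Since $J\ln N/n\le2\sqrt{\ln N/n}$, this proves the claim.

If $J>J_0$, use blocks of size $J_0$. The claim follows from
$$\frac1{J_0}\le\sqrt{\frac{\ln N}n},\qquad \sqrt{\frac{\ln G}{nJ_0}}\le\frac{\ln G}n+\frac1{J_0}.\qquad∎$$

### A.4 A reduction for the lower bounds

Put $\mu_0=u^{-1}(0)$ and $\phi(s)=u^{-1}(s)-u^{-1}(-s)$. The function $\phi$ is odd and has a positive derivative. Choose $a_0\in(0,1]$ so small that
$$a_0\max_{[-1,1]}\phi'\le\frac14,\qquad \mu_0+\tfrac12\phi([-a_0,a_0])\subset u^{-1}([-1,1]).\tag{A.2}$$

For $g:[0,1)\to[-a_0,a_0]$, define the distribution $P_g$ as follows. The variable $X$ is uniform, and
$$Y=\mu_0+\zeta/2,\qquad \zeta\in\{-1,1\},\qquad \mathbb E[\zeta\mid X]=\phi(g(X)).$$
This distribution satisfies (A1) and (A2), with $\mu=\mu_0+\phi(g)/2$.

**Lemma A.3.** The constant $a_0$ can be chosen, depending only on $U$, so that the following holds. Let $a\le a_0$, and let $(g,\mathcal D)$ be a random pair with these properties:

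- $\mathcal D$ satisfies (A3), and $g=m(1+\xi)$ for some $m\in\mathcal M$ and $\xi\in\mathrm{co}(\mathcal D)$;
- each $g(x)$ is distributed as $a/k$ times a sum of $k$ independent uniform signs.

Given this pair, draw the sample from $P_g$. Suppose that every estimate $\widehat g$ with values in $[-a,a]$, computed with the access allowed in Definition 2.1, satisfies
$$\mathbb E\|\widehat g-g\|^2\ge\frac{a^2}{8k}.\tag{A.3}$$
Then $\mathcal R^1_{I,J}(\mathcal M)\ge ca^2/k$.

*Proof.* The divergence $d_U(y,y')$ increases as $y'$ moves away from $y$. Clipping an estimator $\widehat\mu$ to the interval $\mu_0+\phi([-a,a])/2$ therefore cannot increase its divergence from $\mu$. Write the clipped estimator as $\mu_0+\phi(\widehat g)/2$.

Both $U''$ on $u^{-1}([-1,1])$ and $\phi'$ on $[-1,1]$ are bounded above and away from zero. Also, Taylor's theorem gives $|\mu-u^{-1}(g)|\le Cg^2$. Hence there are constants $c_1,C_1$, independent of $a_0$, such that
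$$D_U(\mu,\widehat\mu)\ge c_1\|\widehat g-g\|^2,\qquad D_U(\mu,u^{-1}(g))\le C_1\int_0^1g^4.$$
Since $\mathbb Eg(x)^4\le3a^4/k^2$, the average of (2.1) over $(g,\mathcal D)$ is at least
$$\frac{c_1a^2}{8k}-\frac{3C_1a^4}{k^2}.$$
This is at least $c_1a^2/(16k)$ when $a_0^2\le c_1/(48C_1)$. The supremum over fixed pairs is at least this average. ∎

For the squared and Bernoulli losses, $u^{-1}-\mu_0$ is odd. Thus $\mu=u^{-1}(g)$ exactly, as stated in Section 4.

### A.5 Proof of Lemma 4.2

**Construction.** Put $a=a_0\sqrt\rho$. Partition $[0,1)$ into $M$ equal cells, refining the partition associated with $\mathcal M_0$. We let $M\to\infty$ with every other parameter fixed.

A *random pattern* is a function whose values on these cells are independent uniform signs. Independently draw

- a uniform guide $m\in\mathcal M_0$;
- random patterns $C_1,\dots,C_k$;
- random patterns $F_{k+1},\dots,F_N$, called *decoys*.

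Define the *planted* patterns $F_l=mC_l$ for $l\le k$, and set
$$\mathcal D=\{aF_l-1\mid l\le N\},\qquad g=\frac ak\sum_{l=1}^kC_l=m\Big\{1+\frac1k\sum_{l=1}^k(aF_l-1)\Big\}.$$
We identify each word with its pattern. Under either (i) or (ii), (A4) gives $k\le N/2$ and $J\le N/2$. By Lemma A.3, it suffices to prove (A.3) for some $M$.

**Step 1: missing half of the planted words is costly.** Fix a list of $IJ$ indices from $\{1,\dots,N\}$ containing at most $k/2$ distinct planted indices. Let $\widetilde g$ be the output obtained by feeding the procedure these words as its answers. If the procedure is undefined on these answers, put $\widetilde g=0$.

Condition on the guide, the seed, the decoys, the sample, the listed planted words, and the values of all $C_l$ on the sampled cells. Then $\widetilde g$ is fixed. On the unsampled cells, the values of the unlisted $C_l$ remain independent uniform signs.

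The averages of $(\widetilde g-g)^2$ over the unsampled cells are therefore conditionally independent. Each lies in $[0,4a^2]$. Its conditional mean is at least the conditional variance of $g$ on that cell, which is at least $a^2/(2k)$. For $M\ge4n$, Hoeffding's inequality gives
$$\mathbb P\Big(\|\widetilde g-g\|^2<\frac{a^2}{4k}\Big)\le\exp\Big(-\frac M{512k^2}\Big).$$
There are at most $N^{IJ}$ lists. A union bound shows that the actual output satisfies
$$\mathbb P\Big(\|\widehat g-g\|^2\ge\frac{a^2}{4k}\Big)\ge\mathbb P(\text{at most }k/2\text{ planted words are received})-o(1).\tag{A.4}$$
Here and below, $o(1)$ refers to $M\to\infty$ and is uniform over procedures.

Under (i), at most $IJ=k/2$ words are received, so (A.4) proves (A.3). From now on, assume (ii). We show that the probability of receiving any planted word is at most $1/4+o(1)$.

**Step 2: reduction to at most $J$ planted words.** Let $E$ be the event that the sample points lie in distinct cells. With probability $1-o(1)$, the event $E$ holds and all $N$ patterns are distinct.

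For a nonempty set $S\subset\{1,\dots,k\}$, let $\mathcal D_S$ consist of the decoys and the words $F_l$, $l\in S$. Run the procedure on $\mathcal D_S$ with the same sample and seed. Let $A_S$ be the event that these words are distinct and that some tuple received in this run contains every $F_l$, $l\in S$.

Suppose that all patterns are distinct and the run on $\mathcal D$ receives a planted word. Consider the first tuple containing one, and let $S$ index the planted words in that tuple. Every answer up to and including this one belongs to $\mathcal D_S^J$. Each is the first minimizer of its criterion over $\mathcal D^J$, and hence also over $\mathcal D_S^J$. By induction, the two runs agree up to this selection, so $A_S$ occurs. Therefore
$$\mathbb P(\text{a planted word is received})\le\sum_{1\le|S|\le J}\mathbb P(A_S\cap E)+o(1).\tag{A.5}$$

**Step 3: the probability under independence.** Fix $S$ with $|S|=s$. The event $A_S$ is determined by the sample, the seed, the decoys and $(F_l)_{l\in S}$.

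Let $\mathbb P_0$ be the law under which these objects are independent, all words are random patterns, and the $\zeta_i$ are independent uniform signs, independent of the uniform design points. Under $\mathbb P_0$, the $N-k+s$ words are exchangeable. At most $I\binom Js$ sets of $s$ distinct words are contained in a received tuple. Thus
$$\mathbb P_0(A_S)\le I\binom Js\Big/\binom{N-k+s}s\le I\Big(\frac{2J}N\Big)^s.\tag{A.6}$$

**Step 4: comparison with the true law.** We use a second moment bound on the likelihood ratio. Let $\Sigma'$ be a sum of $k-s$ independent uniform signs, and put
$$\psi(w)=\mathbb E\,\phi\big(a(w+\Sigma')/k\big),\qquad \Sigma_i=\sum_{l\in S}F_l(X_i).$$
The function $\psi$ is odd. By (A.2), for $|w|\le s$,
$$|\psi(w)|\le\min\{1,\sqrt\rho\,|w|/k\}.$$

Under the true law, $m$, $(F_l)_{l\in S}$ and $(C_l)_{l\notin S}$ are independent, and the $F_l$ are random patterns. On $E$, the sums $\sum_{l\notin S}C_l(X_i)$ are independent copies of $\Sigma'$. Moreover,
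$$g(X_i)=\frac ak\Big\{m(X_i)\Sigma_i+\sum_{l\notin S}C_l(X_i)\Big\}.$$
Hence, on $E$, the likelihood ratio with respect to $\mathbb P_0$ is
$$\mathcal L=\frac1{|\mathcal M_0|}\sum_{m\in\mathcal M_0}\prod_{i=1}^n\{1+\zeta_im(X_i)\psi(\Sigma_i)\}.$$

Put $v=\mathbb E_0\psi(\Sigma_1)^2\le\min\{1,\rho s/k^2\}$. Under $\mathbb P_0$, given a design in $E$, the variables $\zeta_i$ and $\Sigma_i$ are all independent. Therefore
$$\begin{aligned}\mathbb E_0[1_E\mathcal L^2]&=\frac1{|\mathcal M_0|^2}\sum_{m,m'}\mathbb E\Big[1_E\prod_{i=1}^n\{1+v\,m(X_i)m'(X_i)\}\Big]\\&\le\frac1{|\mathcal M_0|^2}\sum_{m,m'}(1+v\langle m,m'\rangle)^n\le\Gamma(nv).\end{aligned}$$
The indicator could be dropped because all factors are nonnegative.

The function $\Gamma$ is convex, and $\Gamma'(0)$ is the squared norm of the average guide. Thus $\Gamma$ is nondecreasing on $[0,\infty)$, and (ii) gives $\Gamma(nv)\le2N^{\epsilon s/2}$. By (A.6) and the Cauchy–Schwarz inequality,
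$$\mathbb P(A_S\cap E)\le\{2N^{\epsilon s/2}\,I\,(2J/N)^s\}^{1/2}.$$

**Step 5: summation.** There are at most $k^s$ sets of size $s$. The sum in (A.5) is consequently at most $\sum_{s\ge1}x^{s/2}$, where
$$x=4k^2IJN^{\epsilon/2-1}\le16N^{-\epsilon/2}\le\frac1{25}.$$
This sum is at most $1/4$. For large $M$, the right side of (A.4) is therefore at least $1/2$, which proves (A.3). ∎

### A.6 Proof of Theorem 4.2

Distinct Walsh functions form an orthonormal sign family, so
$$\Gamma(t)\le1+e^t/G.$$
We apply Lemma 4.2 three times.

First, take $k=2IJ$ and $\rho=1$. This gives the lower bound $c/(IJ)$.

Second, if $G\ge2$, take $k=1$ and $\rho=\min\{1,\ln G/n\}$. Then $\Gamma(n\rho)\le2$, and we obtain $c\min\{1,\ln G/n\}$.

Third, put
$$\beta=\frac{\ln G}J+\frac\epsilon2\ln N,\qquad k=\lceil\sqrt{n/\beta}\rceil,\qquad \rho=1.$$
By (A4), $\beta\ge1$, so $k^2\le4n$. For $s\le J$,
$$\Gamma(ns/k^2)\le1+e^{\beta s}/G\le2N^{\epsilon s/2}.$$
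We obtain the lower bound $c\min\{1,\sqrt{\beta/n}\}$.

The largest of these three bounds is at least $cr$. ∎

### A.7 Proof of Theorem 5.1

The estimators below are bounded, so their excess risk is at most $C$, and we may assume $\ln N\le n$. The unit ball of a $p$-dimensional normed space has a $\delta$-net of at most $(1+2/\delta)^p$ of its points. Let $\mathcal N_\delta$ be such a net for $\mathcal M$.

**Proof of (5.1).** Run the estimator of Section 3 with $\gamma=0$, $J=1$ and $\nu=0$. Its output belongs to the compact convex set $\mathcal C=\mathcal M+\mathrm{co}(\mathcal D)$.

Let $g$ minimize $L$ on $\mathcal C$. Strong convexity gives $L(f)-L(g)\ge\alpha\|f-g\|^2$ for $f\in\mathcal C$. Lemma A.1 gives $\widehat L(\widehat f_I)\le\widehat L(g)+C/I$. Together they imply
$$\tfrac12\{L(\widehat f_I)-L(g)\}\le\Delta(\widehat f_I,g)-\tfrac\alpha2\|\widehat f_I-g\|^2+C/I.$$
By Lemma A.2(a), it remains to bound
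$$\mathbb E\sup_{m,\xi}\Big\{2Z(m+\xi-g)-\frac\alpha2\|m+\xi-g\|^2\Big\}.\tag{A.7}$$

Restricting $m$ to $\mathcal N_{1/n}$ changes (A.7) by at most $C/n$. For each $m$ in this net, let $v_m$ have the smallest norm in $m+\mathrm{co}(\mathcal D)-g$. Every $v$ in that set satisfies
$$\|v\|\ge\|v_m\|,\qquad Z(v)\le Z(v_m)+2\max_{B\in\mathcal D}|Z(B)|.$$
Thus (A.7) is at most
$$2\,\mathbb E\max_{m\in\mathcal N_{1/n}}\Big\{Z(v_m)-\frac\alpha4\|v_m\|^2\Big\}+4\,\mathbb E\max_{B\in\mathcal D}|Z(B)|+\frac Cn.$$
Lemma A.2(b) bounds the first term by $Cp\ln(2n)/n$. Applied to $\mathcal D\cup(-\mathcal D)$ with $\kappa=\alpha\sqrt{\ln N/n}$, it bounds the second by $C\sqrt{\ln N/n}$.

**Proof of (5.2).** By successive approximation, every $m\in\mathcal M$ can be written as
$$m=\sum_{i\ge1}2^{-i}(2m_i),\qquad m_i\in\mathcal N_{1/2}.$$
Hence $\mathcal M\subset\mathrm{co}(2\mathcal N_{1/2})$.

Run the estimator with $J=1$ and the guide family $2\mathcal N_{1/2}$, which satisfies (A3) and has at most $5^p$ members. Every function $m(1+\xi)$ then equals some $f_\Lambda$, with $V(\Lambda)\le36$. Lemma 4.1 with $h=p\ln5+\ln N$ gives (5.2).

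**Proof of (5.3).** Apply Theorem 4.1 to $\mathcal N_{1/n}$, for which $\ln G\le Cp\ln(2n)$. Then use
$$\sqrt{\ln G/(nJ)}\le\ln G/n+1/J,\qquad 1/J\le n^{-1/2}.\qquad∎$$

### A.8 Proof of Theorem 5.2

Let $\mathcal M_0\subset\mathcal S_p$ consist of the $2^p$ step functions with values in $\{-1,1\}$.

**Proof of (5.5).** For $t\ge0$,
$$\Gamma(t)=\cosh(t/p)^p\le\min\{e^t,e^{t^2/(2p)}\}.$$
Put
$$\beta=\max\Big\{\frac\epsilon2\ln N,\ \sqrt{\frac{\epsilon p\ln N}J}\Big\}\ge1.$$
Then $\Gamma(\beta s)\le N^{\epsilon s/2}$ for $s\le J$. Apply Lemma 4.2 with $\rho=1$, first with $k=\lceil\sqrt{n/\beta}\rceil$ and then with $k=2IJ$. The two bounds give (5.5).

**Proof of (5.4).** In view of (5.5), it suffices to prove the lower bound $c\min\{1,\sqrt{p/n}\}$. We use a construction in which each planted word is exactly independent of the sample.

Put $a=a_0$ and $k=\lceil\sqrt{n/p}\rceil$. Let $E_1,\dots,E_p$ be the intervals defining $\mathcal S_p$. Choose sign functions $R_1,\dots,R_k$ that are orthogonal on each interval, for example rescaled Rademacher functions.

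Draw $m,m_1,\dots,m_k$ independently and uniformly from $\mathcal M_0$, and set
$$g=\frac ak\sum_{l=1}^km_lR_l,\qquad F_l=m\,m_lR_l\quad(l\le k).$$
Independently draw $N-k$ decoys, each uniform on $\{m'R_l\mid m'\in\mathcal M_0,\ l\le k\}$. As before, the words are the functions $aF_l-1$, and $(g,\mathcal D)$ has the properties required by Lemma A.3.

Let $\widehat g$ be the output on the full dictionary. Let $\widehat g_0$ be the output on the decoys alone, with the same sample and seed. We first show that they are usually equal.

Let $A_l$ be the event that $F_l$ differs from every decoy and is received in the run on the decoys together with $F_l$. If $\widehat g\ne\widehat g_0$, the first answer at which the two runs differ shows that some $A_l$ occurs.

Given $m_1,\dots,m_k$ and the sample, the product $m\,m_l$ is uniform on $\mathcal M_0$. Thus, for a uniformly chosen index $l$, the word $F_l$ is distributed as an additional independent decoy. In a list of $N-k+1$ words, at most $I$ entries are both unique and received. Exchangeability gives
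$$\frac1k\sum_{l=1}^k\mathbb P(A_l)\le\frac I{N-k+1},\qquad\text{so}\qquad \mathbb P(\widehat g\ne\widehat g_0)\le\frac{2kI}N.\tag{A.8}$$

The decoys are independent of $g$ and the sample, so $\widehat g_0$ is an ordinary randomized estimator. We bound its risk by Assouad's argument; see Tsybakov (2009).

The $kp$ functions $\sqrt p\,1_{E_j}R_l$ are orthonormal. The corresponding coefficients of $g$ are independent uniform signs multiplied by $a/(k\sqrt p)$. Estimate each sign by the sign of the corresponding coefficient of $\widehat g_0$. Bessel's inequality gives
$$\|\widehat g_0-g\|^2\ge\frac{a^2}{k^2p}\times(\text{number of wrong signs}).$$

By (A.2), flipping one sign changes $\phi(g)$ by at most $1/(2k)$ on one interval and leaves it unchanged elsewhere. Also $|\phi(g)|\le1/4$. The Kullback–Leibler divergence between two signs with means $b$ and $b'$ is at most $(b-b')^2/(1-b'^2)$. The divergence between the two sample distributions is therefore at most
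$$\frac n{2pk^2}\le\frac12.$$
By Pinsker's inequality their total variation distance is at most $1/2$. Each sign is thus estimated wrongly with probability at least $1/4$, and
$$\mathbb E\|\widehat g_0-g\|^2\ge\frac{a^2}{4k}.$$

Finally, squared errors are at most $4a^2$, so (A.8) gives
$$\mathbb E\|\widehat g-g\|^2\ge\frac{a^2}{4k}-\frac{8a^2kI}N\ge\frac{a^2}{8k}.$$
The last inequality holds because $64k^2I\le256nI\le N$ by (A4). Lemma A.3 completes the proof. ∎
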